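# The Decoding Delay of Downlink Massive Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In downlink massive random access (DMRA), one broadcast codeword carries messages for $k$ active users, drawn uniformly from $n$ users. Covering arrays are known to keep its expected length within a constant of the payload. We ask how soon the users can decode, if each may stop once the bits received so far determine its own message. We consider independent uniform messages over a fixed alphabet of size $q$, and let $k\to\infty$ with $k/n$ bounded away from one. We show that the minimum average delay is
$$\frac{k\log_2 q}{2}+\left(\frac{3\alpha}{4}+o(1)\right)\left(\frac{k(1-k/n)(\log_2 q)^2}{2\ln 2}\right)^{1/3}$$
bits, where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function. In the same regime we determine the tradeoff between delay and codeword length on the scale $k^{1/3}$. If the length overhead is limited to a fixed constant of at least six bits, the best delay overhead is instead of order $\sqrt k$.

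## I. Introduction

Consider a base station that holds one message for each of $k$ active users, chosen at random from a population of $n$. A user knows whether it is active, but not who else is. For uniform $q$-ary messages, this ignorance costs very little in codeword length. Song, Attiah and Yu [1] showed that $k\log_2q+O(1)$ bits suffice on average, whatever the value of $n$. Liao and Zhang [2] obtained an overhead below $1+\log_2e$ bits from greedily constructed covering arrays.

How long does a user have to wait for its message? The decoders in [1], [2] read the whole codeword, recover a row index, and look up an entry of that row. With one-bit messages, every user thus listens to about $k$ bits. Had the users known the active set, the messages could have been sent one after another, with an average wait of $(k+1)/2$ bits. For a battery-powered device that sleeps as soon as it has decoded, this wait is the natural cost.

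Covering arrays do allow early decoding. Table I takes the array in [2, Table I], for $n=4$ and $k=q=2$, and assigns a Huffman code to its rows. The base station sends the first row that matches the two active users' messages. If the first bit is 0, the row is 2 or 3, so users 1 and 2 can already stop. Over the 24 possible patterns, the average codeword length is $2.29$ bits and the average delay is $1.96$ bits.

**Table I. Early decoding with a covering array**

| Row | Vector | Patterns first covered | Codeword | Delays of users 1, 2, 3, 4 |
|---|---|---|---|---|
| 1 | 0000 | 6 | 10 | 2, 2, 2, 2 |
| 2 | 1110 | 6 | 00 | 1, 1, 2, 2 |
| 3 | 1101 | 5 | 01 | 1, 1, 2, 2 |
| 4 | 1011 | 4 | 110 | 3, 3, 2, 2 |
| 5 | 0111 | 3 | 111 | 3, 3, 2, 2 |

In this paper we determine how far this idea can be taken, for fixed $q$ and large $k$, with $k/n$ bounded away from one. For one-bit messages and $k\ll n$, the minimum average delay is
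$$k/2+(1.572\ldots+o(1))\,k^{1/3}.$$
Reaching it requires a length overhead that also grows at least like $k^{1/3}$. Any code with bounded length overhead, such as those of [1], [2], has a delay overhead of order at least $\sqrt k$.

Here is a heuristic reason for the cube root. Give each user a deadline. The number of active users due by time $t$ fluctuates like a random walk, and it cannot run ahead of the number of bits sent. The base station can suppress the fluctuations by choosing among many assignments of deadlines. Confining the walk to width $w$ costs about $k/w^2$ bits of description, and these bits themselves delay the users. The sum $w+k/w^2$ is smallest when $w$ has order $k^{1/3}$. Our converse shows that no code improves on this mechanism, even in the leading constant.

Section II reviews related works, and Section III formulates the problem. Section IV states and proves the results. Section V evaluates the tradeoff numerically, and Section VI concludes.

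## II. Related Works

### A. Massive Access and Retrieval

The DMRA model is due to [1], which builds on the scheduling codes of Kang and Yu [3]. Its connection with covering arrays appears in [2]. The extended version [4] removes the length overhead altogether when messages are bundled into an alphabet of size at least $n$. These works measure codeword length. To our knowledge, decoding delay has not been studied in this model. Applying the code of [2] successively to about $\sqrt{k/\log k}$ groups of users, after announcing the number of active users in each, gives a delay overhead of $O(\sqrt{k\log k})$.

A DMRA code is also a retrieval data structure. The closest constructions there are the banded linear systems of Dietzfelbinger and Walzer [5] and bumped ribbon retrieval [6]. The latter already spends a little metadata to control load fluctuations, and has relative space overhead $O((\log w)/w^2)$ for bands of width $w=O(\log k)$. Its objectives are space and running time.

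Our construction combines two classical tools: random tree codes [7], and the greedy covering argument of [8] as used in [2].

### B. Random Walks Penalized by Area

The Airy function is well known to govern a random walk that is kept above a wall and penalized by its area [9], [10]. Related cube-root laws hold for branching random walks [11], [12]. Our deadline condition is a variant of the parking condition, whose area statistic is analyzed in [13].

Lemmas 2 and 4 below are estimates of this familiar kind, and the occurrence of $\alpha$ in them is not new. We prove both because we need uniformity in $k/n$. In addition, a code may choose its deadlines freely, so Lemma 2 must allow arbitrary time-varying step sizes.

## III. Problem Formulation

Let $\log$ denote the binary logarithm, and put $b=\log q$ and $\rho=k/n$.

The **active set** $S$ is a uniformly random $k$-subset of $\{1,\ldots,n\}$. The **messages** $W=(W_i)_{i\in S}$ are independent and uniform on $\{0,\ldots,q-1\}$. A realization of $(S,W)$ is called a pattern.

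**Encoding:** The encoder maps each pattern to a codeword $X$ of a binary prefix-free codebook, which is sent one bit per unit time.

**Decoding:** User $i$ has a prefix-free set $\mathcal P_i$ of binary strings and a map $f_i:\mathcal P_i\to\{0,\ldots,q-1\}$. For every pattern and every $i\in S$, some prefix of $X$ must lie in $\mathcal P_i$ and be mapped to $W_i$. Its length $\tau_i$ is the delay of user $i$.

Taking every $\mathcal P_i$ to be the codebook recovers the usual DMRA decoder. We define the **length overhead** and the **delay overhead** by
$$L=\mathbb E|X|-kb,\qquad D=\mathbb E\Big[\frac1k\sum_{i\in S}\tau_i\Big]-\frac{kb}{2}.$$

The Airy function satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. It is positive on $(-\alpha,\infty)$ and tends to zero at $+\infty$, together with its derivatives. Its zero at $-\alpha=-2.33810\ldots$ is simple, and the next zero is below $-4$.

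We will also use the estimate
$$\Pr\{\mathrm{Bin}(N,\rho)=j\}\ge\frac1{\sqrt{8j}}\exp\Big(-\frac{(j-N\rho)^2}{N\rho(1-\rho)}\Big),\qquad 0<j<N. \tag{1}$$
It follows from the standard entropy lower bound on binomial coefficients [14, Ch. 10, Lemma 7], upon bounding relative entropy by $\chi^2$-divergence.

## IV. Main Results

Put
$$\kappa=\frac{k(1-\rho)b^2}{2\ln2},\qquad F(\gamma)=\alpha\int_0^1(\gamma+x)^{1/3}dx=\frac{3\alpha}4\big[(1+\gamma)^{4/3}-\gamma^{4/3}\big].$$

**Theorem 1.** *Fix $q\ge2$, $\rho_0\in(0,1)$ and $\gamma\ge0$. As $k\to\infty$, uniformly in $n\ge k/\rho_0$,*
$$\inf\,(D+\gamma L)=\big(F(\gamma)+o(1)\big)\kappa^{1/3},$$
*where the infimum is over all codes. In particular, the least delay overhead is $(3\alpha/4+o(1))\kappa^{1/3}$.*

**Theorem 2.** *Fix $q\ge2$, $\rho_0\in(0,1)$ and $L_0\ge6$. As $k\to\infty$, uniformly in $n\ge k/\rho_0$,*
$$\inf\{D:L\le L_0\}=\Theta(\sqrt k).$$

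Implied constants may depend on the fixed parameters, including the auxiliary parameters $\varepsilon$ and $B$ below, but never on $n$. We first prove the theorems using two random walk estimates, Lemmas 2 and 4, and prove those estimates afterwards.

### A. Converse Part of Theorem 1

Fix a code, and let $X^t$ be the first $t$ bits of $X$, padded with zeros if necessary. For a string $v$, let $\mathcal D(v)$ be the set of all users $i$ such that some prefix of $v$ lies in $\mathcal P_i$. Define
$$N_t=|S\cap\mathcal D(X^t)|,\qquad G_t=t-bN_t.$$
Thus $N_t$ counts the active users that have decoded by time $t$, and $G_t$ is the gap between bits sent and bits delivered.

We have $\sum_{i\in S}\tau_i=\sum_{t\ge0}(k-N_t)$. Keeping only the terms with $t<t_0$ gives, for every positive integer $t_0$,
$$kbD\ge\sum_{t<t_0}\mathbb EG_t-\frac{(kb-t_0)^2}{2}. \tag{2}$$

The first lemma says that the gap must pay for everything revealed about the active set.

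**Lemma 1.** *We have $L\ge I(X;S)$. If $\tau$ is a function of the pattern taking at most $T$ nonnegative integer values, then*
$$\mathbb EG_\tau\ge I(X^\tau;S)-\log T.$$

*Proof.* The event $X^\tau=v$ determines the message of every active user in $\mathcal D(v)$. Hence
$$\Pr\{X^\tau=v\mid S=s\}\le q^{-|s\cap\mathcal D(v)|}, \tag{3}$$
and so $H(X^\tau\mid S)\ge b\,\mathbb EN_\tau$. Also $H(X^\tau)\le\log T+\mathbb E\tau$. Subtracting proves the second claim. The first follows from $H(X)\le\mathbb E|X|$ and $H(X\mid S)=kb$. ∎

The second lemma says that, for any deadlines fixed in advance, the gap is unlikely to stay near its minimum.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$, let $0<\rho\le\rho_0$, and put $\sigma^2=b(1-\rho)$. Let $h>0$ be sufficiently small in terms of $\varepsilon,q,\rho_0$. Let $m=\lceil h^{-1/2}\rceil$ and $T\ge2m$. For independent $\xi_t\sim\mathrm{Bin}(n_t,\rho)$, with arbitrary integers $n_t\ge0$, define*
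$$\Gamma_t=t-b(\xi_1+\cdots+\xi_t),\qquad A=\sum_{t=0}^{T-1}\Big(\Gamma_t-\min_{0\le t'<T}\Gamma_{t'}\Big).$$
*Then*
$$\mathbb Ee^{-hA}\le T\exp\Big\{-(1-\varepsilon)\alpha\Big(\frac{\sigma^2h^2}2\Big)^{1/3}(T-2m)\Big\}. \tag{4}$$

Fix an integer $B\ge2$ and let $T=\lfloor kb/B\rfloor$. For $1\le j\le B$, block $j$ consists of the times $(j-1)T\le t<jT$. Let $G_j^*$ be the minimum of $G_t$ over this block, and let $A_j$ be the sum of $G_t-G_j^*$ over it. Put $I_j=I(X^{jT};S)$, so that $I_0=0$.

Applying Lemma 1 at the first minimizing time in block $j$ gives $\mathbb EG_j^*\ge I_{j-1}-\log T$. The same lemma gives $L\ge I_{B-1}$. By (2) with $t_0=BT$,
$$kb(D+\gamma L)\ge\sum_{j=1}^{B-1}\big(\mathbb EA_j+TI_j\big)+\gamma kb\,I_{B-1}-O(k\log k). \tag{5}$$

We next bound the information terms. For $1\le i<B$, set
$$u_i=(B-i)T+\gamma kb,\qquad h_i=\frac{\ln2}{u_i},$$
and write $e^{-E_i}$ for the right side of (4) at $h=h_i$.

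Fix $j<B$ and a value $v$ of $X^{jT}$. This fixes the nested sets $\mathcal D(v^t)$ for $t\le jT$, so $A_1,\ldots,A_j$ become functions of the active set alone. If users were active independently with probability $\rho$, these functions would be independent, and each would have the form in Lemma 2. By (1), the uniform distribution on $k$-subsets is pointwise at most $\sqrt{8k}$ times that product distribution. Consequently, under the unconditional law $P_S$ and with $v$ held fixed,
$$\mathbb E_{P_S}\exp\Big(-\sum_{i\le j}h_iA_i\Big)\le\sqrt{8k}\,\exp\Big(-\sum_{i\le j}E_i\Big).$$

Now use the variational inequality $D_{\rm KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$, in nats, with $P=P_{S\mid X^{jT}=v}$ and $Q=P_S$. Averaging over $v$ yields
$$I_j\ln2\ge\sum_{i\le j}(E_i-h_i\mathbb EA_i)-\ln\sqrt{8k}.$$

When this is substituted into (5), the $i$-th summand receives total weight $u_i/\ln2=1/h_i$. The areas therefore cancel, leaving
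$$kb(D+\gamma L)\ge\sum_{i=1}^{B-1}\frac{E_i}{h_i}-O(k\log k).$$
Since $h_i=\Theta(1/k)$, we have
$$\frac{E_i}{h_i}=(1-\varepsilon+o(1))\,\alpha T\kappa^{1/3}\Big(\gamma+\frac{B-i}B\Big)^{1/3}.$$
It follows that
$$D+\gamma L\ge(1-\varepsilon-o(1))\,\alpha\kappa^{1/3}\,\frac1B\sum_{i=1}^{B-1}\Big(\gamma+\frac iB\Big)^{1/3}.$$
Letting $k\to\infty$, and then $B\to\infty$ and $\varepsilon\to0$, proves the converse. ∎

### B. Achievability Part of Theorem 1

We use arrays whose rows are indexed by the binary strings of some length $\lambda$. User $i$ has a deadline $d_i\le\lambda$, and its entry in a row depends only on the first $d_i$ bits of the row index. A *random labeling* chooses these entries independently and uniformly, one for each user $i$ and each string of length $d_i$.

**Lemma 3.** *Fix the deadlines and a pattern, and let $N(t)$ be the number of active users with deadline at most $t$. Under a random labeling, the probability that no row matches the pattern is at most*
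$$\sum_{t=0}^{\lambda}2^{-t}\big(q^{N(t)}-1\big). \tag{6}$$

*Proof.* Let $U$ be the number of matching rows, so that $\mathbb EU=2^\lambda q^{-k}$. Two rows whose indices have a longest common prefix of length $t$ both match with probability $q^{-2k+N(t)}$. At most a fraction $2^{-t}$ of the ordered pairs of rows are of this kind. Thus $\mathrm{Var}(U)/(\mathbb EU)^2$ is at most (6), and Chebyshev's inequality applies. ∎

Deadlines will be assigned according to position in an ordering of the users. The next lemma bounds the probability that a random ordering is good.

**Lemma 4.** *Fix $\varepsilon>0$ and $0<C_1<C_2$. Let $k$ be sufficiently large, $\rho\le\rho_0$, and $C_1\le hk\le C_2$. There exist numbers $0\le e_1\le\cdots\le e_n\le k$, $A\ge0$ and $\pi\in(0,1]$ with*
$$\ln\frac1\pi+hA\le(\alpha+3\varepsilon)\,k\Big(\frac{(1-\rho)h^2}2\Big)^{1/3} \tag{7}$$
*such that a uniformly random $k$-subset $\{p_1<\cdots<p_k\}$ of $\{1,\ldots,n\}$ satisfies*
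$$e_{p_j}\ge j\ \text{ for all }j,\qquad\sum_{j=1}^k(e_{p_j}-j)\le A \tag{8}$$
*with probability at least $\pi$.*

**A single stage.** Put $r=\lceil2\log k\rceil$ and $\lambda=\lceil kb\rceil+r$. Given an ordering of the users, assign the deadline $\lceil be_p\rceil+r$ to the user in position $p$. A *plan* consists of an ordering and a labeling. It *serves* a pattern if the active users' positions satisfy (8) and some row matches the pattern.

Under (8), $N(t)=j\ge1$ implies $t\ge bj+r$. The sum (6) is then at most $(\lambda+1)2^{-r}\le1/2$ for large $k$. A random plan therefore serves each pattern with probability at least $\pi/2$.

We now apply the greedy argument of [2], [8] to whole plans. By averaging, some plan serves at least a fraction $\pi/2$ of the patterns not yet served. Repeatedly adding such a plan produces a finite deterministic list that serves every pattern. The index of the first serving plan has mean at most $2/\pi$.

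The encoder sends this index, followed by the $\lambda$ bits of a matching row. Each user reads the index and then reads the row bits up to its deadline. We encode the index by the prefix-free code of Elias [15], which uses at most $\log j+2\log(1+\log j)+1$ bits for the integer $j$. By concavity and (7), its expected length is at most $\log(1/\pi)+O(\log k)$. Hence
$$\mathbb E|X|\le kb+\log\frac1\pi+O(\log k),$$
$$\mathbb E\sum_{i\in S}\tau_i\le\frac{k^2b}2+k\log\frac1\pi+bA+O(k\log k).$$

Given a weight $u\ge0$ with $u=O(k)$, choose $h=b\ln2/(k+u)$. Then $(k+u)\log(1/\pi)+bA$ equals $b/h$ times the left side of (7). We obtain
$$\mathbb E\Big[\sum_{i\in S}\tau_i+u|X|\Big]\le\frac{k^2b}2+ukb+(\alpha+3\varepsilon)k\Big(\frac{(k+u)(1-\rho)b^2}{2\ln2}\Big)^{1/3}+O(k\log k). \tag{9}$$

**Several stages.** An index delays only those users who are still waiting when it is sent. To exploit this, partition the population into $B$ fixed groups whose sizes differ by at most one. The encoder first sends the numbers $k_1,\ldots,k_B$ of active users in the groups, using $B\lceil\log(k+1)\rceil$ bits. It then encodes the groups in turn. Conditionally on the counts, each group's pattern is uniform. Each group's code is prefix-free, so every user can locate the start of its own stage.

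By Chebyshev's inequality, $|k_j-k/B|\le k^{0.9}$ for all $j$, except with probability $O(k^{-0.8})$. On the exceptional event, encode each group having $k_j\ge1$ by [2, Theorem 1]. With a Shannon code for the row index, that theorem gives a prefix-free DMRA code of expected length below $k_jb+1+\log e$. This event contributes $O(k^{0.2})$ to $D+\gamma L$.

Otherwise, use the single-stage code for group $j$ with weight
$$u=k_{j+1}+\cdots+k_B+\gamma k.$$
The fraction of active users in the group is $\rho(1+o(1))$, so (9) applies with $\rho_0$ replaced by $(1+\rho_0)/2$. Apart from the header, the left sides of (9) add up to the conditional expectation of $\sum_{i\in S}\tau_i+\gamma k|X|$ for the whole code. The first two terms on the right add up to exactly $(\frac12+\gamma)k^2b$. Dividing by $k$ gives
$$D+\gamma L\le(\alpha+3\varepsilon+o(1))\,\kappa^{1/3}\,\frac1B\sum_{j=1}^B\Big(\gamma+\frac jB\Big)^{1/3}.$$
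Letting $k\to\infty$, and then $B\to\infty$ and $\varepsilon\to0$, completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

**Converse.** Lemma 1 gives $I(X^t;S)\le L_0$ and $\mathbb EG_t\ge0$ for every $t$. Summing (3) over strings of length $t$ gives $\Pr\{G_t\le-y\}\le2^{-y}$. In particular, the negative part of $G_t$ has mean less than 2.

Let $kb/3\le t\le2kb/3$ and fix $\delta>0$. We claim that, uniformly over fixed sets $\mathcal D$ of users,
$$\Pr\Big\{\big|t-b|S\cap\mathcal D|\big|\le\delta\sqrt k\Big\}\le C\delta+o(1), \tag{10}$$
where $C$ does not depend on $\delta$. If $|\mathcal D|/n\notin[1/4,3/4]$, this follows from Chebyshev's inequality. Otherwise, use
$$\Pr\{|S\cap\mathcal D|=j\}=\frac{\Pr\{\mathrm{Bin}(|\mathcal D|,\rho)=j\}\Pr\{\mathrm{Bin}(n-|\mathcal D|,\rho)=k-j\}}{\Pr\{\mathrm{Bin}(n,\rho)=k\}}.$$
Both binomials in the numerator have variance $\Theta(k)$, and hence point probabilities $O(k^{-1/2})$. By (1), the ratio is $O(k^{-1/2})$, which proves (10).

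Thus the event $|G_t|\le\delta\sqrt k$ has probability at most $C\delta+o(1)$ under the product of the laws of $X^t$ and $S$. By data processing, its actual probability is at most
$$\frac{L_0+1}{\log\big(1/(C\delta+o(1))\big)}.$$
This is below $1/4$ for a sufficiently small fixed $\delta$ and large $k$. It follows that $\Pr\{G_t>\delta\sqrt k\}\ge1/2$, and so $\mathbb EG_t\ge\delta\sqrt k/2-2$. Inequality (2) with $t_0=\lfloor kb\rfloor$ now gives $D=\Omega(\sqrt k)$.

**Achievability.** Let $R_p$ count the active users in the first $p$ positions of a random ordering. For $p<n$, the sequence $(R_p-\rho p)/(n-p)$ is a martingale, and $\mathrm{Var}(R_p)\le k$. Apply the Kolmogorov–Doob inequality for $p\le n/2$, and then to the reversed ordering. This shows that
$$|R_p-\rho p|\le6\sqrt k\quad\text{for all }p \tag{11}$$
with probability at least $1-8/36>3/4$.

Take $\lambda=\lceil kb\rceil+2$, and give position $p$ the deadline $\min\{\lambda,\lceil b(\rho p+7\sqrt k)\rceil\}$. Under (11), each term of (6) with $t<\lambda$ is at most $2^{-b\sqrt k}$, and the last term is at most $1/4$. For large $k$, a random plan therefore satisfies (11) and has a matching row with probability at least $3/8$.

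Select plans greedily as before, and send the index in unary. Then $L\le3+8/3<6$. Under (11), the $j$-th active user has deadline at most $b(j+13\sqrt k)+1$, so $D=O(\sqrt k)$. ∎

### D. Proofs of the Random Walk Estimates

*Proof of Lemma 2.* We sample the walk every $m$ steps and bound the norm of each resulting transition operator.

**Reduction to operator norms.** For $0\le r<m$, let $\mathcal T_r$ be the set of times $0\le t<T$ congruent to $r$ modulo $m$. Put
$$A^{(r)}=\sum_{t\in\mathcal T_r}\Big(\Gamma_t-\min_{t'\in\mathcal T_r}\Gamma_{t'}\Big).$$
Since $A\ge\sum_rA^{(r)}$, convexity gives $e^{-hA}\le m^{-1}\sum_re^{-hmA^{(r)}}$. It suffices to bound the expectation of each $e^{-hmA^{(r)}}$.

Fix $r$, let $J=|\mathcal T_r|$, and define $a(y)=e^{-hmy/2}\mathbf 1\{y\ge0\}$. Direct integration gives
$$e^{-hmA^{(r)}}=hmJ\int_{\mathbb R}\prod_{t\in\mathcal T_r}a(y+\Gamma_t)^2\,dy.$$
On $L^2(\mathbb R)$, let $\mathsf M$ be multiplication by $a$. Let $\mathsf K_jf(y)=\mathbb Ef(y+\Delta_j)$, where $\Delta_j$ is the $j$-th increment of $\Gamma$ along $\mathcal T_r$. The increments are independent and $\|a\|_2^2=1/(hm)$. Translating $y$ by the first sampled value of $\Gamma$ and taking expectations, we get
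$$\mathbb Ee^{-hmA^{(r)}}=hmJ\Big\langle a,\prod_{j=1}^{J-1}(\mathsf M\mathsf K_j\mathsf M)\,a\Big\rangle\le J\prod_{j=1}^{J-1}\|\mathsf M\mathsf K_j\mathsf M\|.$$

Here $J\le T$ and $J-1\ge(T-2m)/m$. It remains to show that
$$\|\mathsf{MKM}\|\le\exp\{-(1-\varepsilon)\alpha m(\sigma^2h^2/2)^{1/3}\} \tag{12}$$
whenever $\mathsf K$ has increment $\Delta=m-b\xi$, with $\xi\sim\mathrm{Bin}(n',\rho)$ for some $n'$. The right side of (12) tends to one as $h\to0$. Write $\mu=n'\rho$.

**Case 1: $b\mu<(1-\varepsilon)m$.** Now $\mathbb E\Delta>\varepsilon m$ and $\mathrm{Var}(\Delta)\le bm$. Since $a(y)a(y+\Delta)\le e^{-hm|\Delta|/2}$ and $hm^2\ge1$, Chebyshev's inequality gives
$$\|\mathsf{MKM}\|\le\mathbb Ee^{-hm|\Delta|/2}\le e^{-\varepsilon/4}+\frac{4b}{\varepsilon^2m}.$$
This stays bounded away from one as $h\to0$, so (12) holds.

**Case 2: $b\mu\ge(1-\varepsilon)m$.** Set $\nu=(1-\varepsilon)m(1-\rho)/b$. Then
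$$|\mathbb Ee^{i\omega\Delta}|=\big[1-2\rho(1-\rho)(1-\cos b\omega)\big]^{n'/2}\le e^{-\nu(1-\cos b\omega)}.$$
The right side is the characteristic function of $bZ$, where $Z$ is the difference of two independent Poisson variables of mean $\nu/2$. Let $\mathsf Pf(y)=\mathbb Ef(y+bZ)$. Plancherel's identity and the Cauchy–Schwarz inequality give
$$|\langle f,\mathsf{MKM}g\rangle|^2\le\langle f,\mathsf{MPM}f\rangle\,\langle g,\mathsf{MPM}g\rangle.$$
Thus $\|\mathsf{MKM}\|\le\|\mathsf{MPM}\|$, which removes the dependence on $n'$.

We bound this last norm with a test function. Choose $x_0>0$ so small that $(\alpha-3x_0)(1-\varepsilon)^{1/3}\ge(1-\varepsilon)\alpha$. For $x\ge0$, let
$$\Phi(x)=\mathrm{Ai}(x-\alpha+x_0)+\eta,\qquad\eta=\frac{x_0}{\alpha}\min_{0\le z\le\alpha}\mathrm{Ai}(z-\alpha+x_0)>0.$$
Considering $x\le\alpha$ and $x>\alpha$ separately, we find
$$\Phi''(x)=(x-\alpha+x_0)(\Phi(x)-\eta)\le(x-\alpha+2x_0)\Phi(x).$$
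Extend $\Phi$ to a nonnegative smooth function on $\mathbb R$ with bounded third derivative.

Put
$$c=\Big(\frac{2h}{(1-\varepsilon)\sigma^2}\Big)^{1/3},\qquad\delta=\frac{c^2b^2\nu}2=m\Big(\frac{(1-\varepsilon)\sigma^2h^2}2\Big)^{1/3}.$$
Then $\delta c=hm$ and $\delta\to0$. The variable $cbZ$ has mean zero, variance $2\delta$, and third absolute moment $O(\delta^{3/2})$. Since $\Phi\ge\eta$ on $[0,\infty)$, Taylor's theorem gives, for small $h$ and all $x\ge0$,
$$\mathbb E\Phi(x+cbZ)\le\Phi(x)+\delta\Phi''(x)+O(\delta^{3/2})\le\Phi(x)e^{\delta(x-\alpha+3x_0)}.$$

On $[0,\infty)$ we have $a(y)^2=e^{-\delta cy}$. The positive function $\Psi(y)=\Phi(cy)/a(y)$ therefore satisfies
$$\mathsf{MPM}\,\Psi\le e^{-\delta(\alpha-3x_0)}\Psi$$
there. The kernel of $\mathsf{MPM}$ is symmetric and nonnegative, so Schur's test gives $\|\mathsf{MPM}\|\le e^{-\delta(\alpha-3x_0)}$. By the choice of $x_0$, this proves (12). ∎

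*Proof of Lemma 4.* We first treat independently activated positions, and then pass to a uniform $k$-subset.

**A test function.** For a small $\eta>0$, let $g(x)=\mathrm{Ai}(x-\alpha)-\eta(1-e^{-x})$. Then
$$g''(x)=(x-\alpha)g(x)+\eta\psi(x),\qquad\psi(x)=(x-\alpha)(1-e^{-x})+e^{-x}.$$
We have $\psi(0)=1$ and $\psi(x)\to\infty$. The set $\{x\ge0:\psi(x)\le1/2\}$ is thus a compact subset of $(0,\infty)$, on which $\mathrm{Ai}(x-\alpha)$ has a positive minimum. For sufficiently small $\eta$, it follows that
$$g''(x)\ge(x-\alpha-\varepsilon)g(x)+\eta/2\qquad\text{whenever }x\ge0\text{ and }g(x)\ge0. \tag{13}$$

Decreasing $\eta$ if needed, we also have $g(1)>0$ and $g\le0$ on $[-1,0]$. The latter holds because $\mathrm{Ai}(x-\alpha)$ is negative on $[-1,0)$ and has a simple zero at $0$. Let $\varphi=\max(g,0)$ on $[0,\infty)$, and $\varphi=0$ elsewhere. Then $\varphi\ge g$ on $[-1,\infty)$, and $\varphi$ vanishes outside some bounded interval $(0,x_1)$.

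**Independent activation.** Let each position be active independently with probability $\rho$, and let $R_p$ count the active positions up to $p$. Put
$$c=\Big(\frac{2h}{1-\rho}\Big)^{1/3}=\Theta(k^{-1/3}),\qquad\theta=\frac{\rho(1-\rho)c^2}2,\qquad Y_p=\frac1c+\rho p-R_p.$$
An increment $\zeta$ of $Y$ has mean zero, variance $\rho(1-\rho)$, and $|\zeta|\le1$. For large $k$ and every $x$ with $\varphi(x)>0$, Taylor's theorem and (13) give
$$\mathbb E\varphi(x+c\zeta)\ge g(x)+\theta g''(x)-O(c\theta)\ge\varphi(x)e^{\theta(x-\alpha-2\varepsilon)}. \tag{14}$$
Here $\theta\eta/2$ absorbs the Taylor remainder, and we also used $x<x_1$ and $\theta\to0$.

Let $n_0=\lceil\sqrt k/\rho\rceil$ and $n_1=n-n_0$. Let $\mathcal E$ be the event that $0<Y_p<x_1/c$ for all $p\le n_1$. Iterating (14) from $cY_0=1$, and using $\theta c=\rho h$, yields
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(-h\rho\sum_{p=0}^{n_1-1}Y_p\Big)\Big]\ge\frac{\varphi(1)}{\max\varphi}\,e^{-(\alpha+2\varepsilon)\theta n}. \tag{15}$$

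**Exactly $k$ active positions.** Consider a configuration of the first $n_1$ positions that belongs to $\mathcal E$. Its probability under a uniform $k$-subset is at least its independent probability multiplied by $\Pr\{\mathrm{Bin}(n_0,\rho)=k-R_{n_1}\}$. On $\mathcal E$,
$$k-R_{n_1}=\rho n_0+O(k^{1/3}),\qquad\rho n_0=\sqrt k+O(1).$$
By (1), the multiplier is at least $e^{-O(k^{1/6})}$. Hence (15) holds for a uniform $k$-subset with this extra factor. We work with that distribution from now on.

**The deadlines.** Set $e_p=1/c+\rho p$ for $p\le n_1$, and $e_p=k$ for $p>n_1$. For large $k$, these numbers are nondecreasing and lie in $[0,k]$. On $\mathcal E$ we have $e_{p_j}\ge j$ for every $j$, since $e_{p_j}-j=Y_{p_j}$ when $p_j\le n_1$.

From $\sum_{p=1}^nR_p=\sum_j(n+1-p_j)$ and $Y_n=Y_0$, we get
$$\sum_{j=1}^k\Big(\frac1c+\rho p_j-j\Big)=\rho\sum_{p=0}^{n-1}Y_p-\frac{k(1-\rho)}2.$$
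On $\mathcal E$, only $O(\sqrt k)$ active positions exceed $n_1$, and each has $e_p\le\rho p+O(\sqrt k)$. Also $Y_p=O(\sqrt k)$ for $p\ge n_1$. Therefore, on $\mathcal E$,
$$V:=\sum_{j=1}^k(e_{p_j}-j)\le\rho\sum_{p=0}^{n_1-1}Y_p+O(k).$$
Since $hk=O(1)$, we conclude that
$$\mathbb E[\mathbf 1_{\mathcal E}e^{-hV}]\ge\exp\{-(\alpha+2\varepsilon)\theta n-O(k^{1/6})\}.$$

On $\mathcal E$ we have $0\le V\le k^2$. For some integer $A\ge1$, the event $\mathcal E\cap\{A-1\le V\le A\}$ thus contributes at least a fraction $k^{-2}$ of this expectation. Let $\pi$ be its probability. Then (8) holds on this event, and
$$\ln(1/\pi)+hA\le(\alpha+2\varepsilon)\theta n+O(k^{1/6}).$$
Finally, $\theta n=k((1-\rho)h^2/2)^{1/3}=\Theta(k^{1/3})$, so (7) follows. ∎

### E. Remarks

*1) Delay versus Length:* Suppose that a sequence of codes attains the asymptotic value in Theorem 1 for some $\gamma>0$. Applying the converse at weights just above and just below $\gamma$ shows that
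$$\frac L{\kappa^{1/3}}\to F'(\gamma)=\alpha\big[(1+\gamma)^{1/3}-\gamma^{1/3}\big],\qquad\frac D{\kappa^{1/3}}\to F(\gamma)-\gamma F'(\gamma). \tag{16}$$
At $\gamma=0$, the one-sided argument shows that asymptotically delay-optimal codes must have $L\ge(\alpha-o(1))\kappa^{1/3}$.

*2) Shared Randomness:* Our codes are deterministic. Shared randomness that is independent of the pattern cannot improve Theorem 1, since the converse holds for each of its realizations.

*3) Adaptive Deadlines:* The converse allows the set of users who stop at time $t$ to depend on all of the first $t$ bits. The construction uses this freedom only in the header and at the start of each stage. A bounded number of stages thus comes within any prescribed factor $1+\varepsilon$ of the optimal value of $D+\gamma L$.

## V. Numerical Illustration

Table II evaluates the limits in (16), together with the case $\gamma=0$.

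**Table II. Asymptotic tradeoff, in units of $\kappa^{1/3}$**

| $\gamma$ | Delay overhead | Length overhead |
|---|---|---|
| 0 | 1.754 | at least 2.338 |
| 0.1 | 1.777 | 1.328 |
| 1 | 2.057 | 0.608 |
| 10 | 3.493 | 0.163 |

The curve is flat near the minimum delay. Accepting about $1.3\%$ more delay overhead reduces the length overhead by at least $43\%$.

For $q=2$ and $k=1000\ll n$, the leading term of the minimum delay overhead is about 16 bits, on top of a benchmark of 500 bits. Reading the entire codeword takes about 1000 bits. These figures indicate scale only, since our analysis does not make the lower-order terms negligible at this value of $k$.

## VI. Conclusion

We have studied how soon the users of a DMRA code can decode. For uniform messages over a fixed alphabet, with $k\to\infty$ and $k/n$ bounded away from one, ignorance of the active set costs an average delay of $(3\alpha/4+o(1))\kappa^{1/3}$ bits. Under a fixed length overhead of at least six bits, this cost rises to order $\sqrt k$.

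Our codes rely on large greedily chosen lists, and it remains open whether efficient codes can attain the same constant. It would also be of interest to determine the delay when $k/n\to1$, or when the alphabet grows with $n$ as in [4].
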